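\documentclass{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Wavelength Overhead of Light-trails on Linear Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many wavelengths the light-trail technology wastes. Stationary traffic of congestion $c\ge1$ on a linear array with $n\ge2$ links needs at least $c$ wavelengths, and we call the worst-case number needed beyond $c$ the \emph{overhead}. For splittable transmissions we show that the overhead is $\Theta(d)$, where $d$ is the positive root of $d(1+d/c)^d=n$. We also find the exact constant in two ranges. If $c=o(\log n)$, the overhead is $(1+o(1))\ln n/\ln((\ln n)/c)$. If $c/\log n\to\infty$ and $c=o(n^2)$, it is $(1+o(1))\sqrt{(c/2)\ln(n^2/c)}$. The upper bounds are algorithmic. With or without splitting, the worst-case total number of wavelengths is $\Theta(c+\log n/\log(2+(\log n)/c))$. This closes the gap between the bounds $O(c+\log n)$ and $\Omega(c+\log n/\log\log n)$ of Pal and Ranade.
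\end{abstract}

\section{Introduction}

In a light-trail network~\cite{CG}, optical shutters cut each wavelength into segments called light-trails. A light-trail is a bus. It can serve any transmissions between its nodes whose total bandwidth is at most $1$. Thus a transmission consumes bandwidth along the whole light-trail, including links that it has no need to cross.

In this paper we consider stationary traffic on a linear array with $n$ links. The congestion $c$, the largest total demand across a link, is a lower bound on the number of wavelengths. Pal and Ranade~\cite{PR} showed that $O(c+\log n)$ wavelengths always suffice and that $\Omega(c+\log n/\log\log n)$ are sometimes necessary.

These bounds do not tell us how much capacity is lost by using buses. Suppose the bandwidth of a transmission may be split among several light-trails, so that bin packing causes no loss. A network that regroups its traffic electronically at every node would need just $\lceil c\rceil$ wavelengths. \emph{How many more does a light-trail network need?} Let $W(n,c)$ be the least number of wavelengths that suffices for every splittable pattern of congestion at most $c$. We call $W(n,c)-c$ the \emph{overhead}.

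We show that for all $n\ge2$ and $c\ge1$ the overhead is within a constant factor of the positive root $d$ of
\begin{equation}\label{eq:d}
 d\,(1+d/c)^d=n .
\end{equation}
We can say more in two ranges, in both of which $n\to\infty$ and $c=c(n)\ge1$. We speak of \emph{low load} if $c=o(\log n)$, and of \emph{high load} if $c/\log n\to\infty$ and $c=o(n^2)$. In both ranges the overhead is $(1+o(1))d$. Explicitly,
\begin{equation}\label{eq:main}
W(n,c)-c=
\begin{cases}
(1+o(1))\,\dfrac{\ln n}{\ln((\ln n)/c)} & \text{at low load},\\[2ex]
\Theta(\log n) & \text{if } c=\Theta(\log n),\\[1ex]
(1+o(1))\sqrt{\dfrac c2\,\ln\dfrac{n^2}{c}} & \text{at high load},\\[2ex]
\Theta(n) & \text{if } c=\Omega(n^2).
\end{cases}
\end{equation}
Deterministic polynomial time algorithms achieve overhead $O(d)$ always, and $(1+o(1))d$ at low load. At high load, for any fixed $\varepsilon>0$, a randomized polynomial time algorithm achieves $(1+\varepsilon)d$ with high probability.

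The form of \eqref{eq:d} is explained by our lower bound pattern. Spread transmissions of a single length evenly over the array, with congestion $c/d$. To collect a full unit of them, a light-trail must be about $1+d/c$ times as long as they are. So they occupy about $c/d+1$ wavelengths, of which one is wasted. If the lengths of $d$ such classes grow by factors of $1+d/c$, then mixing the classes turns out not to help, and about $d$ wavelengths are wasted. Equation~\eqref{eq:d} says roughly that these classes just fit in the array.

Finally we consider non-splittable transmissions. With or without splitting, the worst-case total number of wavelengths is $\Theta(c+d)$, and at low load it is $(1+o(1))d$. So neither bound of~\cite{PR} is tight throughout. For example, at $c=\log n/\log\log n$ the answer is $\Theta(\log n/\log\log\log n)$.

Section~\ref{sec:prev} reviews related work. Section~\ref{sec:stat} gives the model and a basic algorithm, which Sections~\ref{sec:low} and~\ref{sec:high} refine for low and high load. Section~\ref{sec:lb} proves the lower bound, and Section~\ref{sec:ns} treats non-splittable transmissions.

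\section{Previous Work}\label{sec:prev}

Our model is the stationary problem of Pal and Ranade~\cite{PR}. Their algorithm opens up to $16$ light-trails per unit of congestion in the splittable case, so it does not bound the overhead by less than a multiple of $c$. Their lower bound uses a binary hierarchy of transmissions, and gives an overhead of $\Omega(\log n/\log\log n)$ that does not grow with $c$. Diwan, Pal and Ranade~\cite{DPR} restate the problem as coloring an interval graph with monochromatic components of bounded weight. They solve the splittable problem exactly when no interval properly contains another.

The closest technique comes from outside optical networking. Buchsbaum, Karloff, Kenyon, Reingold and Thorup~\cite{BKKRT}, working on dynamic storage allocation, view intervals as points of the plane and group them within vertical and horizontal strips. Buchsbaum, Efrat, Jain, Venkatasubramanian and Yi~\cite[Lemmas 2.4 and 2.5]{BEJVY} use alternating strips and an interval tree for a covering problem. Their proof counts the groups that are only partly present at a point. It can therefore be carried over to light-trails, where after optimizing its parameter it gives overhead $O(\sqrt{c\log n}+\log n)$. We do not claim this bound as new. Section~\ref{sec:stat} is a variant of their construction.

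Related partitions occur in range searching. Matou\v{s}ek~\cite{Mat} constructs shallow partitions of planar point sets with logarithmic crossing number. Mulzer and Werner~\cite{MW} use a binary hierarchy to show that this is optimal up to a $\log\log$ factor. Har-Peled and Sharir~\cite{HS} construct spanning trees on $N$ points in the plane for which a line cutting off $k$ points crosses $O(\sqrt k\log(N/k))$ edges.

\subsection{Remarks}

To our knowledge, the overhead of light-trails has not been studied as a quantity of its own. Our main contributions are a lower bound of the right order for all $n\ge2$ and $c\ge1$, an algorithm that gets below $\log n$ at low load, and the exact constants at low and high load.

From~\cite{PR} we borrow the use of anchors, the assignment of wavelengths by interval coloring, and the idea, used in their on-line lower bound, of accounting for the total length of the light-trails. Averaging over the offset of a sequence of cuts is familiar from vehicle routing~\cite{HR}. The rounding in Section~\ref{sec:ns} is the forest argument of Lenstra, Shmoys and Tardos~\cite{LST}.

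\section{The Stationary Problem}\label{sec:stat}

The array has nodes $0,\dots,n$, and link $l$ joins nodes $l-1$ and $l$. A transmission has an \emph{extent} $[a,b]$, where $a<b$ are nodes, a \emph{length} $b-a$, and a bandwidth or \emph{height} in $(0,1]$. It \emph{uses} the links of its extent. Several transmissions may have the same extent. The light-trails on one wavelength are intervals that share no link. A light-trail can serve transmissions contained in it, up to total height $1$. Until Section~\ref{sec:ns}, a transmission may be split into \emph{pieces} of the same extent, whose positive heights add up to its height.

For a set $S$ of pieces, the \emph{weight} of $S$ is its total height, and $c_l(S)$ is the weight of the pieces using link $l$. The input $R$ satisfies $c_l(R)\le c$ for all $l$. Throughout, $n\ge2$ and $c\ge1$. Polynomial time means polynomial in $n$ and the size of the input, whose numbers are then assumed rational.

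We first record the facts we need about $d$. Put
\[
 r=d/c,\qquad \Lambda=\ln(n/d)=d\ln(1+r).
\]

\begin{lemma}\label{lem:d}
We have $1\le d<n$ and $c\Lambda\le d^2$, and $d\to\infty$ as $n\to\infty$. Further:
\begin{enumerate}
\item[(i)] At low load, $r\to\infty$ and $d\sim\ln n/\ln r\sim \ln n/\ln((\ln n)/c)$.
\item[(ii)] At high load, $d=o(c)$, $\ln n=o(d)$, $\Lambda\to\infty$ and $d\sim\sqrt{(c/2)\ln(n^2/c)}$.
\item[(iii)] If $c=\Theta(\log n)$ then $d=\Theta(\log n)$. If $c=\Omega(n^2)$ then $d=\Theta(n)$.
\end{enumerate}
In particular $d=o(n)$ at both low and high load.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:d} increases with $d$, exceeds $d$, and is at most $2$ at $d=1$. So $1\le d<n$. Also $\Lambda\le dr=d^2/c$, and $n\le d(1+d)^d$ forces $d\to\infty$. Since $\ln n=\Lambda+\ln d$ and $0\le\ln d\le d$,
\begin{equation}\label{eq:r}
 r\ln(1+r)\le(\ln n)/c\le r\ln(1+r)+r .
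\end{equation}
At low load this gives $r\to\infty$ and $(\ln n)/c\sim r\ln r$, and (i) follows.

At high load it gives $r\to0$. Hence $\Lambda\sim d^2/c$ and $\ln n\le dr+\ln d=o(d)$. Since $n^2/c=(d^2/c)e^{2\Lambda}$ tends to infinity, so does $\Lambda$, and $\ln(n^2/c)\sim2d^2/c$. This proves (ii).

If $c=\Theta(\log n)$, then $r=\Theta(1)$ by \eqref{eq:r}. If $c=\Omega(n^2)$, then $\Lambda\le n^2/c=O(1)$. This proves (iii).
\end{proof}

\subsection{Algorithm Overview}

A \emph{group} is a nonempty set of pieces of weight at most $1$. The \emph{hull} of a set of pieces is the smallest interval containing their extents. Each of our algorithms divides $R$ into groups and serves every group by a light-trail on its hull. The \emph{waste} of a group $G$ is $1-c_l(G)$ at each link $l$ of its hull, and $0$ at other links. The waste of several groups is the sum of their wastes.

The number of hulls containing $l$ is $c_l(R)$ plus the waste at $l$. Intervals can be colored greedily with as many colors as their maximum overlap. Hence \emph{if the waste is at most $x$ at every link, then at most $c+x$ wavelengths are needed.}

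The basic algorithm, \textsc{Strips}, has three steps.
\begin{enumerate}
\item \emph{Group the short transmissions} according to their left ends.
\item \emph{Partition the others into classes}, so that the extents in a class have a common node and each link is used by few classes.
\item \emph{Cut each class into tiles} of weight at most $M$, so that at each link few tiles are only partly present.
\end{enumerate}
With $M=1$ the tiles are the groups. In Section~\ref{sec:high} we take $M$ larger and cut the tiles further.

\subsection{Tile a Single Class}

Call a set of pieces \emph{anchored} if their extents contain a common node. Every link in the hull of an anchored set is used by one of its pieces. The \emph{left order} lists pieces by increasing left end, and the \emph{right order} lists them by decreasing right end. If $l$ lies to the left of the common node, then the pieces using $l$ come first in the left order. The same holds for links on the right and the right order. To \emph{cut} an ordered set at $z$ is to separate its first $z$ units of weight from the rest, splitting a piece if necessary.

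For a tile $T$, let $I_T$ be the smallest interval containing the left ends of its pieces, and $J_T$ the smallest interval containing their right ends. The rectangle $I_T\times J_T$ is the \emph{box} of $T$. We call $T$ \emph{full} if its weight is $M$, and \emph{partial at $l$} if $0<c_l(T)<M$. If $M=1$ and the tiles are anchored, the waste at $l$ is at most the number of tiles partial at $l$.

\begin{lemma}\label{lem:strip}
For any integer $M\ge1$, an anchored set $S$ can be divided into tiles of weight at most $M$ such that \emph{(i)}~at most one tile is not full, \emph{(ii)}~the boxes have disjoint interiors, and \emph{(iii)}~at most $2+\sqrt{8c_l(S)/M}$ tiles are partial at any link $l$.
\end{lemma}

\begin{proof}
In round $t=1,2,\dots$, first remove the initial weight $tM$ of the remaining pieces in the left order. This is the \emph{left strip} of the round. Then remove the initial weight $tM$ in the right order, forming the \emph{right strip}. If less than $tM$ remains, a strip takes all that remains. Arrange each left strip in the right order and each right strip in the left order, and cut it into tiles at the multiples of $M$.

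Only the last tile of the last nonempty strip can fail to be full, which gives (i). Any two tiles are separated by a cut in one of the two orders. So either their intervals $I_T$ or their intervals $J_T$ share at most a point, which gives (ii).

For (iii), suppose $l$ lies to the left of the common node. Let $t$ be the first round whose left strip $X$, possibly empty, has $c_l(X)<tM$. The earlier left strips show that $c_l(S)\ge Mt(t-1)/2$, so $t\le1+\sqrt{2c_l(S)/M}$. They contain no tile partial at $l$. Either $X$ exhausts $S$ or it has a piece not using $l$, so no later strip uses $l$. The strip $X$ has at most $t$ tiles. At most $t$ right strips precede $X$. Each was cut in the left order, and so has at most one tile partial at $l$. The total is at most $2t$. For a link on the right, exchange left and right in this argument.
\end{proof}

\subsection{Merge Tiles of All Classes}

Fix an integer $h$ with $1\le h\le n$. A transmission is \emph{short} if its length is at most $h$, and \emph{long} otherwise. Put
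\begin{equation}\label{eq:chi}
 K=1+\log_2(n/h),\qquad \chi=2K+\sqrt{8cK/M}.
\end{equation}

\begin{lemma}\label{lem:tiles}
The short transmissions can be divided into groups with waste at most $h$ at every link. The long transmissions can be divided into anchored tiles of weight at most $M$ such that \emph{(i)}~each link is used by at most $K$ tiles that are not full, \emph{(ii)}~the boxes have disjoint interiors, and \emph{(iii)}~at most $\chi$ tiles are partial at any link.
\end{lemma}

\begin{proof}
Arrange the short transmissions with a given left end in the right order, and cut at the integers. These groups have waste at most $1$ at any link. Only the $h$ left ends $l-h,\dots,l-1$ can contribute at link $l$.

For $j\ge1$, say that node $jh$ has \emph{level} $i$ if $2^i$ is the largest power of $2$ dividing $j$. There are at most $K$ levels. A long transmission has a multiple of $h$ in its interior. Between two nodes of the same level there is one of higher level, so the transmission has a unique interior node of highest level, its \emph{anchor}. The transmissions with the same anchor form a class. Apply Lemma~\ref{lem:strip} to each class.

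A class whose anchor $u$ has level $i$ lies within $[u-2^ih,\,u+2^ih]$. For fixed $i$ these intervals share no link. So a link $l$ is used by at most $K$ classes, which gives (i). Their congestions at $l$ add up to at most $c$, so (iii) follows from the Cauchy--Schwarz inequality.

If $(x,y)$ is interior to a box of the class of $u$, then $u-2^ih<x<u<y<u+2^ih$. So $u$ is the unique node of highest level between $x$ and $y$. Thus the point $(x,y)$ determines the class, and (ii) follows from Lemma~\ref{lem:strip}(ii).
\end{proof}

\begin{theorem}\label{thm:strips}
If $d\le c$, then $R$ can be scheduled in polynomial time using at most $c+11d$ wavelengths.
\end{theorem}

\begin{proof}
Take $M=1$. If $n\le2d$, take $h=n$. Then all transmissions are short and the waste is at most $2d$.

Otherwise take $h=\lceil d\rceil\le2d$. Now $\ln2\le\Lambda\le d\ln2$, so $K\le2\Lambda/\ln2\le\min(2d,3\Lambda)$. The waste is at most $h+\chi\le2d+4d+\sqrt{24c\Lambda}\le11d$.
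\end{proof}

\section{The Low Load Problem}\label{sec:low}

\textsc{Strips} may lose a constant on every class that uses a link, however little the class sends across it. Algorithm \textsc{Trim} first removes the pieces of each class that reach farthest. The rest of the class is then present only at links where the class had substantial congestion. The removed pieces weigh so little that those of many classes fit in one light-trail.

\begin{lemma}\label{lem:trim}
For any integer $q\ge2$, $R$ can be divided into groups with waste at most $\lceil\log_qn\rceil+8qc$ at every link.
\end{lemma}

\begin{proof}
For $i=1,\dots,\lceil\log_qn\rceil$, the \emph{blocks} of level $i$ are the intervals $[jq^i,(j+1)q^i]$, $j\ge0$. Such a block has the $q$ \emph{marked} points $jq^i+mq^{i-1}$, $0\le m<q$. Assign each transmission to the block of lowest level that contains it. Its extent contains a marked point of this block: for $i=1$ its left end is marked, and for $i>1$ it would otherwise lie in a block of level $i-1$. Divide the transmissions of each block into at most $q$ anchored classes, according to the first marked point they contain.

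From each class $S$ remove the initial weight $1/(2q)$ in the left order, and then the initial weight $1/(2q)$ in the right order, removing everything if less remains. Let $S'$ be what is left. The pieces removed from one block have total weight at most $1$, and we make them a single group. Its hull lies in the block. Each link lies in one block of each level, so these groups have waste at most $\lceil\log_qn\rceil$.

Suppose $S'$ uses a link $l$. Then both removals had weight $1/(2q)$, and every piece of the removal on the side of $l$ also uses $l$. Hence $c_l(S)\ge1/(2q)$. So the number $N$ of sets $S'$ using $l$ is at most $2qc$. Apply Lemma~\ref{lem:strip} with $M=1$ to every $S'$. By Cauchy--Schwarz, the resulting waste at $l$ is at most
\[
 2N+\sqrt{8cN}\le4qc+4c\sqrt q\le8qc. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:low}
$R$ can be scheduled in polynomial time using at most $c+27d$ wavelengths, and at low load using at most $c+(1+o(1))d$ wavelengths.
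\end{theorem}

\begin{proof}
For the first claim we may assume $d>c$, by Theorem~\ref{thm:strips}. Take $q=\lceil1+r\rceil$. Then $n\le dq^d\le q^{2d}$, so $\lceil\log_qn\rceil\le3d$. Also $qc\le2c+d\le3d$. So the waste in Lemma~\ref{lem:trim} is at most $27d$.

At low load take $q=\lceil r/\ln r\rceil$. By Lemma~\ref{lem:d}(i), $qc=o(d)$ and $\lceil\log_qn\rceil\sim\ln n/\ln r\sim d$.
\end{proof}

\section{The High Load Problem}\label{sec:high}

To get the exact constant at high load we must remove two losses. First, we have charged a whole unit of waste for each partial tile. A cut at a random offset costs only half a unit on average. Second, the sizes of the strips determine how the waste is shared between the left and right sides of a class, and we have chosen them without regard to the other classes.

Algorithm \textsc{Balance} has a fixed integer parameter $s\ge2$.
\begin{enumerate}
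\item Apply Lemma~\ref{lem:tiles} with $M=s^3$ and $h=\lceil d/s\rceil$. Divide each tile that is not full into at most $M$ groups in any way.
\item Solve a linear program to obtain, for each full tile, a probability distribution on the \emph{strip sizes} $k\in\{s,\dots,M\}$.
\item Independently for each full tile, draw $k$, and cut the tile into groups using strips of size $k$ at random offsets.
\end{enumerate}
We describe the last step first.

\subsection{Schedule a Single Tile}

A full tile $T$ is partial exactly at the links of $I_T$ and $J_T$, and these two intervals share no link. Suppose $T$ is divided into $M$ groups of weight $1$. Their waste at $l$ is the weight of the pieces that do not use $l$ but share a group with a piece that does. It lies in $[0,M]$, and it is $0$ unless $T$ is partial at $l$. Define
\[
 f_{T,k}(l)=\begin{cases}
 k/2 & \text{if $l$ lies in } I_T,\\
 M/(2k) & \text{if $l$ lies in } J_T,\\
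 0 & \text{otherwise.}
 \end{cases}
\]

\begin{lemma}\label{lem:random}
For every $k\in\{s,\dots,M\}$, a full tile $T$ can be divided at random into $M$ groups of weight $1$ so that the expected waste at each link $l$ is at most $f_{T,k}(l)+10s$.
\end{lemma}

\begin{proof}
Choose $U\in\{0,\dots,k-1\}$ and $V\in\{0,1/M,\dots,(M-1)/M\}$ uniformly and independently. Arrange $T$ in the left order and cut it at the points of $U+k\mathbb Z$ in $(0,M)$. This gives at most $M/k+2$ strips, each of positive integer weight.

Arrange a strip of weight $m$ in the right order and cut it at $V,V+1,\dots,V+m-1$. The $m-1$ middle parts become \emph{regular} groups. The two end parts have total weight $1$, and go to a pool common to all the strips. The pool has integer weight at most $s^2+2\le3s^2$. So Lemma~\ref{lem:strip}, with tiles of weight $1$, divides it into groups of weight exactly $1$, with waste at most $2+\sqrt{24}\,s\le7s$ at every link. It remains to bound the waste of the regular groups.

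Let $l$ lie in $I_T$. The pieces using $l$ form the first $z=c_l(T)$ units of the left order. Only a strip with $z$ in its interior contributes waste. Its contribution is at most the distance from $z$ to the first point of $U+k\mathbb Z$ at or after $z$. The mean of this distance is $\lceil z\rceil-z+(k-1)/2\le(k+1)/2$.

Let $l$ lie in $J_T$, and fix $U$. In each strip the pieces using $l$ form the first $z$ units of the right order, for some $z$ not depending on $V$. The strip contributes at most the distance from $z$ to the first point of $V+\mathbb Z$ at or after $z$. The mean of this distance is at most $(1+1/M)/2$. Summing over the strips gives at most $(M/k+2)(1+1/M)/2\le M/(2k)+3$.
\end{proof}

\subsection{Choose the Strip Sizes of All Tiles}

Minimizing $\max_l\sum_T\mathbb E\,f_{T,k_T}(l)$ over the distributions of the strip sizes $k_T$ is a linear program of polynomial size. Here and in the next lemma, $T$ ranges over the full tiles. The dual program puts prices on the links. We treat the prices as lengths, and use the fact that the boxes remain disjoint however the array is stretched.

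\begin{lemma}\label{lem:lp}
There are distributions of the strip sizes such that, for every link $l$,
\[
 \sum_T\mathbb E\,f_{T,k_T}(l)\le\Bigl(1+\frac1s\Bigr)
 \left(\sqrt{(c+M\chi)\Bigl(1+\ln\frac{(s+1)n}{h}\Bigr)}+s\chi\right).
\]
\end{lemma}

\begin{proof}
By the minimax theorem, the optimum of the linear program is
\begin{equation}\label{eq:dual}
 \max_p\ \sum_T\ \min_{s\le k\le M}\ \sum_lp_lf_{T,k}(l),
\end{equation}
where $p$ ranges over the probability vectors on the links. Fix $p$, and stretch the array so that link $l$ has length $p_l+1/(sn)$. The array now has length $\sigma=1+1/s$. Let $\alpha_T$, $\beta_T$ and $\gamma_T$ be the new lengths of $I_T$, $J_T$ and the hull of $T$. The term of $T$ in \eqref{eq:dual} is at most
\begin{equation}\label{eq:k}
 \min_{s\le k\le M}\Bigl(\frac{k\alpha_T}2+\frac{M\beta_T}{2k}\Bigr)
 \le\sqrt{M\alpha_T\beta_T}+s(\alpha_T+\beta_T).
\end{equation}
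To check \eqref{eq:k}, take $k=M$ if $\beta_T\ge M\alpha_T$. Otherwise put $k^*=\sqrt{M\beta_T/\alpha_T}<M$ and take $k=\max(s,\lceil k^*\rceil)$, which lies between $k^*$ and $k^*+s$.

Each link lies in $I_T\cup J_T$ for at most $\chi$ tiles. It lies in at most $c/M+\chi$ hulls, because a tile that uses $l$ and is not partial there has $c_l(T)=M$. Summing over the links,
\begin{equation}\label{eq:sums}
 \sum_T(\alpha_T+\beta_T)\le\sigma\chi,\qquad
 \sum_TM\gamma_T\le\sigma(c+M\chi).
\end{equation}

The stretched box of $T$ has area $\alpha_T\beta_T$. Since $T$ is anchored, the box lies in the triangle $0\le x\le y\le\sigma$. Every point $(x,y)$ of the box satisfies $y-x\le\gamma_T$. Also $\gamma_T\ge\tau:=h/(sn)$, because the pieces of $T$ are long. The boxes have disjoint interiors, so
\begin{equation}\label{eq:area}
 \sum_T\frac{\alpha_T\beta_T}{\gamma_T}
 \le\iint_{0\le x\le y\le\sigma}\frac{\mathrm dx\,\mathrm dy}{\max(y-x,\tau)}
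 \le\sigma\Bigl(1+\ln\frac\sigma\tau\Bigr).
\end{equation}
Here $\sigma/\tau=(s+1)n/h$. By Cauchy--Schwarz,
\[
 \sum_T\sqrt{M\alpha_T\beta_T}\le
 \Bigl(\sum_TM\gamma_T\Bigr)^{1/2}\Bigl(\sum_T\frac{\alpha_T\beta_T}{\gamma_T}\Bigr)^{1/2}.
\]
Summing \eqref{eq:k} over $T$ and substituting \eqref{eq:sums} and \eqref{eq:area} gives the lemma.
\end{proof}

\begin{theorem}\label{thm:high}
Fix $s\ge2$. At high load, \textsc{Balance} runs in polynomial time and, with probability at least $1-1/n$, uses at most $c+(1+62/\sqrt s+o(1))\,d$ wavelengths.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:d}(ii) and $c\Lambda\le d^2$ throughout. Since $n/h\le sn/d$ and $\Lambda\to\infty$, we have $K\le2\Lambda$ for large $n$. Also $\Lambda\le\ln n=o(d)$. So for large $n$, \eqref{eq:chi} gives
\[
 \chi\le4\Lambda+4\sqrt{c\Lambda/M}\le5d/s^{3/2}.
\]
In particular $M\chi=O(d)=o(c)$. The square root in Lemma~\ref{lem:lp} is therefore at most $(1+o(1))\sqrt{c\Lambda}\le(1+o(1))d$.

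Fix a link $l$. Only the full tiles that are partial at $l$ contribute to the waste of Step~3 there, and there are at most $\chi$ of them. By Lemmas~\ref{lem:random} and~\ref{lem:lp}, their expected waste is at most
\[
 (1+1/s)\bigl((1+o(1))d+s\chi\bigr)+10s\chi\le(1+61/\sqrt s+o(1))\,d .
\]
Hoeffding's inequality~\cite{Hoe} says that a sum of $N$ independent variables in $[0,M]$ exceeds its mean by $t>0$ or more with probability at most $\exp(-2t^2/(NM^2))$. Take $t=M\sqrt{\chi\ln n}$, which is $o(d)$. The probability is then at most $n^{-2}$ for one link, and at most $1/n$ for all the links together.

Finally, the short transmissions add waste at most $h\le d/s+1$, and the tiles that are not full add at most $MK=o(d)$.
\end{proof}

\section{Problem Lower Bound -- $c+\Omega(d)$}\label{sec:lb}

\begin{theorem}\label{thm:lb}
$W(n,c)\ge c+d/32$. At low load and at high load, $W(n,c)\ge c+(1-o(1))d$.
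\end{theorem}

Unlike the binary hierarchy of~\cite{PR}, our pattern contains every translate of each length that it uses. We give the transmissions values that exceed their contribution to the total congestion. We choose the heights so that a light-trail nevertheless cannot carry more value than its own length.

\begin{lemma}\label{lem:pattern}
Let $2=L_1<L_2<\dots<L_{k+1}$ be integers with $L_k\le n$, and put $g_j=L_{j+1}-L_j$. If $\sum_{j=1}^kL_j/g_j\le c$, then
\[
 W(n,c)\ge c+\sum_{j=1}^k\Bigl(1-\frac1{g_j}\Bigr)\Bigl(1-\frac{L_j-1}n\Bigr).
\]
\end{lemma}

\begin{proof}
For $1\le j\le k$, class $j$ has one transmission of height $1/g_j$ on each of the $n-L_j+1$ extents of length $L_j$. Its congestion is at most $L_j/g_j$. Class $0$ consists of transmissions of length $1$ that bring the congestion of every link up to exactly $c$.

A piece of class $j$ and height $b$ has \emph{value} $b(L_{j+1}-1)$. For class $0$ this is its height times its length. For $j\ge1$ it is larger than that by $b(g_j-1)$. Height times length, summed over all the transmissions, is $cn$. So the total value is
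\begin{equation}\label{eq:value}
 cn+\sum_{j=1}^k(n-L_j+1)\,\frac{g_j-1}{g_j}.
\end{equation}

We claim that a light-trail of length $L$ carries value at most $L$. This is clear for $L=1$. Otherwise let $j\le k$ be the largest index with $L_j\le L$. The light-trail carries no class above $j$. It contains $L-L_j+1$ extents of class $j$, so the weight $y$ that it carries from this class satisfies $yg_j\le L-L_j+1$. It carries weight at most $1-y$ from the lower classes. Its value is therefore at most
\[
 y(L_{j+1}-1)+(1-y)(L_j-1)=L_j-1+yg_j\le L .
\]
Thus one wavelength carries value at most $n$. Dividing \eqref{eq:value} by $n$ gives the lemma.
\end{proof}

Now let $G\ge2$ and $1\le k\le d$ be integers, and define the lengths by $L_1=2$ and $g_j=\lfloor kL_j/c\rfloor+G$. Then $L_j/g_j\le c/k$, as the lemma requires. Since $L_{j+1}\le(1+r)L_j+G$, induction gives $L_j\le Gj(1+r)^{j-1}$. By \eqref{eq:d}, $(1+r)^k=(n/d)^{k/d}$, and so
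\[
 \frac{L_k}n\le\theta:=\frac{Gk}d\Bigl(\frac dn\Bigr)^{1-k/d}.
\]
Whenever $\theta\le1$, Lemma~\ref{lem:pattern} gives
\begin{equation}\label{eq:lb}
 W(n,c)-c\ge k\,(1-1/G)(1-\theta).
\end{equation}

If $d\ge4$, take $G=2$ and $k=\lfloor d/4\rfloor\ge d/8$. Then $\theta\le1/2$, and the overhead is at least $d/32$. If $d<4$, apply Lemma~\ref{lem:pattern} directly with $k=1$ and $L_2=4$. The overhead is at least $1/4$, which exceeds $d/32$.

At low or high load, fix $G$ and take $k=\lfloor(1-1/G)d\rfloor$. By Lemma~\ref{lem:d}, $d\to\infty$ and $\theta\le G(d/n)^{1/G}\to0$. So the right side of \eqref{eq:lb} is $((1-1/G)^2-o(1))d$. Since $G$ is arbitrary, Theorem~\ref{thm:lb} is proved.

We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
For splittable traffic on a linear array, $d/32\le W(n,c)-c\le27d$ for all $n\ge2$ and $c\ge1$. At low load and at high load, $W(n,c)-c=(1+o(1))d$. In particular \eqref{eq:main} holds.
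\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:low}, \ref{thm:high} and~\ref{thm:lb}, noting that $s$ in Theorem~\ref{thm:high} is arbitrary. The explicit forms come from Lemma~\ref{lem:d}.
\end{proof}

\section{The Non-splittable Problem}\label{sec:ns}

Let $W^*(n,c)$ be defined like $W(n,c)$, but with each transmission served by a single light-trail. Clearly $W^*(n,c)\ge W(n,c)$. We cannot expect the leading term to be $c$, since transmissions of one extent and of height just above $1/2$ need nearly $2c$ wavelengths.

\begin{lemma}\label{lem:round}
$W^*(n,c)\le2c+W(n,2c)$.
\end{lemma}

\begin{proof}
Fewer than $2c$ transmissions of height above $1/2$ use any link. Giving each its own light-trail takes at most $2c$ wavelengths.

Double the other heights, schedule with splitting on at most $W(n,2c)$ wavelengths, and halve the pieces. Each light-trail now carries weight at most $1/2$. Form the bipartite graph that joins each transmission to the light-trails carrying a piece of it. If there is a cycle, alternately raise and lower the heights along it by the same amount until an edge disappears. This changes the total at no vertex. So we may assume that the graph is a forest.

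Root each tree at a light-trail. A transmission that is still split has a child, and we move all of it to one such child. A light-trail gains weight only from its parent, and so gains at most $1/2$.
\end{proof}

\begin{theorem}
For all $n\ge2$ and $c\ge1$, both $W(n,c)$ and $W^*(n,c)$ are
\[
 \Theta(c+d)=\Theta\Bigl(c+\frac{\log n}{\log(2+(\log n)/c)}\Bigr).
\]
At low load both are $(1+o(1))\ln n/\ln((\ln n)/c)$.
\end{theorem}

\begin{proof}
Since $2d\,(1+2d/(2c))^{2d}\ge n$, doubling $c$ at most doubles the root of \eqref{eq:d}. So Theorem~\ref{thm:main} and Lemma~\ref{lem:round} give $c+d/32\le W\le W^*\le4c+54d$.

If $c\ge\ln n$, then \eqref{eq:r} gives $d=O(c)$, and both displayed expressions are $\Theta(c)$. If $c<\ln n$, it gives $r=\Omega(1)$ and $(\ln n)/c=\Theta(r\ln(2+r))$. Hence $d=\Theta(\log n/\log(2+(\log n)/c))$.

At low load $c=o(d)$, and by Lemma~\ref{lem:d}(i) doubling $c$ changes $d$ by a factor $1+o(1)$. So Theorem~\ref{thm:main} and Lemma~\ref{lem:round} show that $W$ and $W^*$ are both $(1+o(1))d$.
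\end{proof}

\section{Conclusions and Future Work}

For splittable stationary traffic on a linear array, the worst-case overhead of light-trails has the order of the root $d$ of $d(1+d/c)^d=n$. At low and high load it is asymptotically equal to $d$. In these ranges, evenly spread traffic with roughly geometric lengths is asymptotically the worst possible.

We have not determined the constant when $c=\Theta(\log n)$ or $c=\Omega(n^2)$. The first of these ranges lies between two in which the constant is $1$. The argument of Section~\ref{sec:lb} still gives $(1-o(1))d$ there, and it would be interesting to know whether this can be matched.

On a ring with fixed routes the question changes. Place five equally spaced arcs, each covering two fifths of the ring and carrying weight $c/2$. The congestion is $c$, but a wavelength has room for at most two useful light-trails, so at least $5c/4$ wavelengths are needed. The overhead on rings should therefore be measured from a stronger lower bound than the congestion, such as the fractional chromatic number of the weighted arcs.

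\begin{thebibliography}{99}

\bibitem{CG} I.~Chlamtac and A.~Gumaste. Light-trails: A solution to IP centric communication in the optical domain. In \emph{Quality of Service in Multiservice IP Networks}, 2003.

\bibitem{PR} S.~Pal and A.~Ranade. Scheduling light-trails on WDM rings. arXiv:1112.6254, 2011.

\bibitem{DPR} A.~Diwan, S.~Pal and A.~Ranade. Component coloring of proper interval and split graphs. arXiv:1201.3273, 2012.

\bibitem{BKKRT} A.~L. Buchsbaum, H.~Karloff, C.~Kenyon, N.~Reingold and M.~Thorup. OPT versus LOAD in dynamic storage allocation. \emph{SIAM Journal on Computing}, 33(3):632--646, 2004.

\bibitem{BEJVY} A.~L. Buchsbaum, A.~Efrat, S.~Jain, S.~Venkatasubramanian and K.~Yi. Restricted strip covering and the sensor cover problem. arXiv:cs/0605102, 2006.

\bibitem{Mat} J.~Matou\v{s}ek. Reporting points in halfspaces. \emph{Computational Geometry}, 2(3):169--186, 1992.

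\bibitem{MW} W.~Mulzer and D.~Werner. A lower bound for shallow partitions. arXiv:1201.2267, 2012.

\bibitem{HS} S.~Har-Peled and M.~Sharir. Relative $(p,\varepsilon)$-approximations in geometry. \emph{Discrete \& Computational Geometry}, 45(3):462--496, 2011.

\bibitem{HR} M.~Haimovich and A.~H.~G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10(4):527--542, 1985.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\end{thebibliography}

\end{document}
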